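# How bad the centroid can be: a one-line proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fermat–Weber problem; 1-median; Centroid; Gauge; Breakdown point

**Abstract.** Plastria showed that in a single facility minisum location problem with positive weights, under a gauge of skewness $\sigma$, the centroid costs at most $\sigma+1$ times the optimum, and strictly less when there are at least two destinations. This note obtains both statements from one line of computation, with no Lipschitz lemma and no analysis of equality cases. The computation carries a known argument for equal weights and symmetric distances over to the general setting. For any given gauge and any two or more positive weights summing to one, it also yields the exact worst-case factor $(\sigma+1)(1-w)$, where $w$ is the smallest weight.

A short argument is added for the known fact that the 1-median stays bounded when a fixed fraction below $1/(\sigma+1)$ of the weight is moved.

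## 1. Introduction

Let $A\subset\mathbb R^d$ be a finite nonempty set of destinations, with weights $w_a>0$ summing to 1. The Fermat–Weber problem asks for a point minimizing

$$f(x)=\sum_{a\in A}w_a\,\nu(a-x), \tag{1}$$

where $\nu$ is classically the Euclidean norm, and here any gauge. A minimizer $m$ is called a 1-median. It is usually computed iteratively, following Weiszfeld (1937). In practice it is often replaced by the centroid

$$g=\sum_{a\in A}w_a\,a, \tag{2}$$

although this point is in general not optimal; see Gehrlein and Pasic (2009).

Plastria (2016, Theorems 3 and 4) bounded the resulting loss. If $\nu$ has skewness $\sigma$, then $f(g)\le(\sigma+1)f(m)$, and the inequality is strict when $|A|\ge2$. His proof derives a two-sided triangle inequality for gauges, deduces a Lipschitz property of $f$, and then estimates $\nu(g-m)$ by convexity. Strictness is a second theorem, proved by examining when these steps can be equalities, with the help of linear functions supporting the gauge. I know of no other proof in this generality.¹

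More is known for $n$ equal weights and symmetric distances. Alon, Feldman, Procaccia, and Tennenholtz (2009) show that in any metric space a randomly chosen destination has expected cost at most $2-2/n$ times the optimum. By convexity, the same factor holds for the centroid under any norm. As I recall it, the Euclidean centroid bound already appears in Bespamyatnikh, Bhattacharya, Kirkpatrick, and Segal (2000). Recently Chan, Lin, and Wang (2026) studied the Euclidean cost of the centroid through the norm of the centring operator.

The idea used below comes from this line of work: sum over pairs of destinations, and note that the distance from a destination to itself is zero. For equal weights and a norm my proof is essentially that known computation, and I claim no gain there. The contribution is that the computation needs neither equal weights nor symmetry, and that the omitted pairs account for strictness. Both of Plastria's theorems, and all the steps leading to them, then reduce to the single display (5).

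Section 2 gives this proof and the exact factor. Section 3, which is not needed for the main theorem, treats the companion results on position.

¹ My copy of Plastria (2016) ends within the proof of its Theorem 4. Its later results are quoted from its abstract and from Comăneci and Plastria (2023).

## 2. The centroid against the 1-median in value

A gauge is a function $\nu:\mathbb R^d\to[0,\infty)$ that vanishes only at $0$ and satisfies $\nu(\lambda y)=\lambda\nu(y)$ for $\lambda\ge0$ and $\nu(y+z)\le\nu(y)+\nu(z)$. Its skewness (Plastria, 2009) is

$$\sigma=\max\{\nu(-y)\mid \nu(y)=1\}\ge1. \tag{3}$$

Thus $\nu(-y)\le\sigma\nu(y)$ for all $y$, and $\sigma=1$ for a norm. Throughout, $m$ is any minimizer of (1).

**Theorem 1** (Plastria). *For any gauge of skewness $\sigma$,*

$$f(m)\le f(g)\le(\sigma+1)f(m).$$

*The second inequality is strict if $|A|\ge2$.*

**Proof.** The first inequality holds by the choice of $m$. For the second, take $m$ as the origin, so that $f(m)=\sum_a w_a\nu(a)$. Since the weights sum to 1,

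$$a-g=\sum_{b\ne a}w_b\,(a-b). \tag{4}$$

Apply the triangle inequality to (4), treating $a$ and $-b$ as separate terms, and sum with weights $w_a$. With sums running over ordered pairs of destinations,

$$f(g)\le\sum_{a\ne b}w_aw_b\big(\nu(a)+\sigma\nu(b)\big)\le\sum_{a,b}w_aw_b\big(\nu(a)+\sigma\nu(b)\big)=(\sigma+1)f(m). \tag{5}$$

The second step adds the terms with $a=b$. Their total is $(\sigma+1)\sum_a w_a^2\nu(a)$, which is positive if $|A|\ge2$, because some destination then differs from the origin. □

How far below $\sigma+1$ must the ratio stay? The added terms answer this exactly.

**Theorem 2.** *Fix a gauge of skewness $\sigma$ and $n\ge2$ positive weights summing to 1, the smallest being $w$. Over all placements of $n$ distinct destinations with these weights,*

$$\sup\frac{f(g)}{f(m)}=(\sigma+1)(1-w). \tag{6}$$

*For $n=2$ the supremum is attained.*

**Proof.** Since $w_a^2\ge w\,w_a$, the terms added in (5) total at least $(\sigma+1)w f(m)$. Hence $f(g)\le(\sigma+1)(1-w)f(m)$. Also $f(m)>0$, since $n\ge 2$.

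Conversely, by (3) there is a $v$ with $\nu(v)=1$ and $\nu(-v)=\sigma$. Put a destination of weight $w$ at $v$, and all the others at $0$. Then $g=wv$ and

$$f(0)=w,\qquad f(g)=w(1-w)+(1-w)w\sigma=(\sigma+1)(1-w)f(0). \tag{7}$$

As $f(m)\le f(0)$, this settles the case $n=2$. For $n>2$, replace the destinations at $0$ by distinct points tending to $0$. Both $f(g)$ and $f(0)$ are continuous in the destinations, so the lower bound $f(g)/f(0)$ on $f(g)/f(m)$ tends to $(\sigma+1)(1-w)$. □

Letting $w\to0$ shows that there is no gauge for which the constant $\sigma+1$ of Theorem 1 can be lowered. For a norm and equal weights, (6) is the known factor $2-2/n$.

## 3. The centroid against the 1-median in position

Plastria (2016) also states that the 1-median stays bounded when a fixed fraction below one half of the weight is moved. For the Euclidean norm this goes back to Lopuhaä and Rousseeuw (1991). For asymmetric gauges it is false: Comăneci and Plastria (2023) showed that the correct threshold is $1/(\sigma+1)$.

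Their proof of boundedness uses an auxiliary ball and the points where segments cross its boundary. This construction can be avoided by following the metric space argument of Barak, Gupta, and Talgam-Cohen (2024, Theorem 3), keeping track of the direction of each distance.

**Theorem 3.** *Let a total weight $\tau<1/(\sigma+1)$ be moved from the destinations to arbitrary positions. Then every 1-median $m'$ of the new problem satisfies*

$$\nu(m-m')\le\frac{(\sigma+1)f(m)}{1-(\sigma+1)\tau}. \tag{8}$$

**Proof.** Take $m$ as the origin, and write $r=\nu(-m')$. For weight remaining at a destination $a$, the inequality $r\le\nu(-a)+\nu(a-m')$ gives

$$\nu(a-m')-\nu(a)\ge r-(\sigma+1)\nu(a).$$

For weight moved to a point $c$, the inequality $\nu(c)\le\nu(c-m')+\nu(m')$ gives

$$\nu(c-m')-\nu(c)\ge-\sigma r.$$

Sum these with their weights. The left-hand side is at most $0$, since $m'$ is optimal for the new problem. Hence $0\ge(1-\tau)r-\tau\sigma r-(\sigma+1)f(m)$, which is (8). □

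Finally, Plastria observed that the distance between the centroid and the 1-median can approach half the diameter $\max_{a,b\in A}\nu(a-b)$. The two-point instance in (7) shows this directly for every gauge.

Take weight $w<1/2$ at $v$ and weight $1-w$ at $0$, so that the diameter is $\sigma$. For any $x$,

$$\sigma=\nu(-v)\le\nu(-x)+\nu(x-v)\le\sigma\big(\nu(-x)+\nu(v-x)\big).$$

Therefore

$$f(x)=w\big(\nu(-x)+\nu(v-x)\big)+(1-2w)\nu(-x)\ge w+(1-2w)\nu(-x).$$

Since $f(0)=w$, the only 1-median is $m=0$. Thus $\nu(m-g)=w\sigma$, which tends to half the diameter as $w\to1/2$.

## References

Alon, N., Feldman, M., Procaccia, A. D., & Tennenholtz, M. (2009). Strategyproof approximation mechanisms for location on networks. arXiv:0907.2049.

Barak, Z., Gupta, A., & Talgam-Cohen, I. (2024). MAC advice for facility location mechanism design. arXiv:2403.12181.

Bespamyatnikh, S., Bhattacharya, B., Kirkpatrick, D., & Segal, M. (2000). Mobile facility location. In *Proceedings of the 4th International Workshop on Discrete Algorithms and Methods for Mobile Computing and Communications*. ACM.

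Chan, H., Lin, J., & Wang, C. (2026). Strategyproof mechanisms for Euclidean facility location problems under $L_p$-norm social cost. arXiv:2606.08621.

Comăneci, A., & Plastria, F. (2023). Breakdown points of Fermat–Weber problems under gauge distances. arXiv:2306.13424.

Gehrlein, W. V., & Pasic, M. (2009). Centroid – a widely misunderstood concept in facility location problems. *International Journal of Industrial Engineering, 16*(2), 99–107.

Lopuhaä, H. P., & Rousseeuw, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Annals of Statistics, 19*, 229–248.

Plastria, F. (2009). Asymmetric distances, semidirected networks and majority in Fermat–Weber problems. *Annals of Operations Research, 167*, 121–155.

Plastria, F. (2016). How bad can the centroid be? *European Journal of Operational Research, 252*, 98–102.

Weiszfeld, E. (1937). Sur le point pour lequel la somme des distances de $n$ points donnés est minimum. *Tôhoku Mathematical Journal, 43*, 355–386.
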